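# Krylov Rates for Nonconvex Quadratic Problems in Non-Euclidean Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the $1/t^2$ convergence rate of Krylov subspace methods for the nonconvex trust-region problem beyond Euclidean geometry. For every $\beta$-smooth norm, $t$ matrix-vector products yield nearly a $1/(1+\beta)$ fraction of the optimal decrease, up to an error of $1/t^2$ times logarithmic factors. Convex problems incur only the additive error. This covers $\ell_p$ and Schatten balls with $p\ge2$, boxes, intersections of ellipsoids and spectral-norm balls. Lower bounds for randomized algorithms show that the rate is sharp up to logarithms in every such norm, determine the best fraction for quadratic forms on $\ell_p$ balls, and prove that a geometric assumption is necessary.

## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric and possibly indefinite, let $b\in\mathbb R^d$, and write
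$$f(x)=\tfrac12x^TAx+b^Tx .$$
We study the problems
$$\underset{x}{\text{minimize}}\ f(x)\ \text{ subject to }\|x\|\le R\qquad\text{and}\qquad \underset{x}{\text{minimize}}\ f(x)+\frac\rho3\|x\|^3, \tag{1}$$
where $\|\cdot\|$ is a general norm and $A$ is available only through products $v\mapsto Av$.

The Euclidean case is well understood. Carmon and Duchi [7, 8] prove that $t$ steps of a randomized Lanczos method come within roughly $\log^2(d)/t^2$ of the global minimum. Nonconvexity thus costs only a logarithmic factor.

However, the region in which a quadratic model is accurate need not be round. Boxes are classical trust regions [10], and the maximum and spectral norms underlie several optimizers for neural networks [4]. The Euclidean analysis does not carry over. It convexifies $f$ by adding a multiple of the identity to $A$, a shift to which Krylov subspaces are invariant. In another norm, the appropriate shift is an unknown matrix. Replacing the norm by a Euclidean one loses a power of $d$, and exact minimization is NP-hard already over a box.

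We show that the $t^{-2}$ rate nevertheless persists. Call a norm *$\beta$-smooth* if
$$\|x+u\|^2+\|x-u\|^2\le2\|x\|^2+2\beta\|u\|^2\quad\text{for all }x,u. \tag{2}$$
For $p\ge 2$, the $\ell_p$ and Schatten-$p$ norms satisfy (2) with $\beta=p-1$ [2]. Let $f^\star\le0$ be the optimal trust-region value, and suppose that $|u^TAu|\le L\|u\|^2$ for all $u$. For every fixed $\delta>0$, our method uses $t$ products and finds a feasible $x$ with
$$f(x)\le\frac{f^\star}{1+(1+\delta)\beta}+\tilde O\Big(\frac{LR^2}{t^2}\Big).$$
A fixed fraction of the optimal decrease is the usual requirement on a trust-region step [10]. We call the denominator the *approximation ratio*.

The method learns a convexifying shift from polylogarithmically many Gaussian vectors. For each vector it solves a convex problem and records the Hessian of $\frac12\|\cdot\|^2$ at the solution. Gaussian integration by parts shows that this Hessian, although fitted to one vector, is on average just as effective for the entire distribution.

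**Related work.** The Euclidean rate $t^{-2}$ first appears in [16], and our final step follows the convexification strategy of [17, 7].

When $A$ is given explicitly, semidefinite relaxation attains logarithmic ratios for boxes and intersections of ellipsoids [22, 9], and for spectral-norm constraints [25]. For quadratic forms on $\ell_p$ balls, the polynomial-time threshold is $\gamma_p^2$, where $\gamma_p$ is the $L^p$ norm of a standard Gaussian [18, 14]. Bhattiprolu, Lee and Naor [5] treat general norms and identify type 2 as the relevant geometric property, in a model where the norm is the oracle. These works do not aim to minimize the number of products with $A$.

For the box, first-order methods [1, 19] solve the relaxation itself. The bound of Lee and Padmanabhan [19] corresponds to an additive error $\tilde O(t^{-2/7})\sum_{ij}|A_{ij}|$, and their method uses the entries of $A$ to scale the problem.

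For general smooth convex functions on $\ell_p$ balls, rates faster than about $t^{-1-2/p}$ are impossible [15]. Adaptive methods recover acceleration when a good diagonal preconditioner exists [12].

Our results add the following.

1. We obtain the rate $t^{-2}$ for nonconvex problems in every smooth norm. The norm needs no coordinate structure or semidefinite description.
2. For convex problems we obtain this rate with ratio 1.
3. We prove unconditional lower bounds on the ratio. For quadratic forms, the best ratio attainable with few products is exactly $\gamma_p^2$ on $\ell_p$ balls, and is of order $\log d$ on the box.
4. For an arbitrary norm, we bound the attainable ratio below by a cotype constant. This rules out comparable results for $\ell_p$ with $p<2$.

Throughout, we count products with $A$ and assume exact arithmetic. We do not bound the cost of the remaining operations, which depends on the norm.

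**Paper organization.** Section 2 contains the trust-region guarantee, and Section 3 adapts it to cubic regularization. Section 4 states the lower bounds. The supplement implements the inner steps of the method and proves the lower bounds.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. For $M\succeq0$ we set
$$h(M)=\max_{\|u\|\le1}u^TMu .$$
The letter $g$ denotes a standard Gaussian vector, $c$ and $C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

## 2 The trust-region problem

Fix a $\beta$-smooth norm and a radius $R$, and let $f^\star=\min_{\|x\|\le R}f(x)$. The algorithm is given $b$, the norm, and a number $L$ such that $|u^TAu|\le L\|u\|^2$ for all $u$.

### 2.1 Main result

**Theorem 1.** *Let $\delta,\zeta\in(0,\frac12]$ and $0<\epsilon\le LR^2$, and put $\beta_\delta=(1+\delta)\beta$. There is a randomized algorithm that uses*
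$$O\left(\delta^{-3/2}\sqrt{\frac{\beta LR^2}{\epsilon}}\ \log^5\frac{d\beta LR^2}{\epsilon\delta\zeta}\right) \tag{3}$$
*products with $A$ and returns $x$ with $\|x\|\le R$ such that, with probability at least $1-\zeta$,*
$$f(x)\le\frac{f^\star+\epsilon}{1+\beta_\delta}. \tag{4}$$
*The denominator may be replaced by $\beta_\delta$ when $b=0$, and by $1$ when $A\succeq0$.*

The theorem makes no assumption on $b$ or on eigenvalue gaps, so it includes the analogue of the "hard case." For the Euclidean ball itself the guarantee of [7] is stronger, since its ratio is 1.

Many nonsmooth trust regions are close to smooth ones.

**Corollary 2.** *Let $\mathcal R$ be an injective linear map from $\mathbb R^d$ to matrices with $n\ge3$ columns. Let $K=\{x:|\mathcal R(x)|\le1\}$, and suppose $|x^TAx|\le L$ on $K$. With $t$ products one can find $x\in K$ that satisfies, with high probability,*
$$f(x)\le\frac{\min_Kf}{6\log n}+\tilde O\Big(\frac L{t^2}\Big).$$

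*Proof.* Let $\|x\|$ be the Schatten-$p$ norm of $\mathcal R(x)$, with $p=2\log n$. This norm is $(p-1)$-smooth, and its unit ball $K'$ satisfies $K'\subseteq K\subseteq\sqrt e\,K'$. By symmetry, a minimizer $x^\star$ over $K$ has $b^Tx^\star\le0$, so $f(x^\star/\sqrt e)\le f(x^\star)/e$. Apply Theorem 1 to $K'$ with $\delta=1/10$. ∎

Diagonal $\mathcal R(x)$ gives boxes and symmetric polytopes. Block-diagonal $\mathcal R(x)$ with one-column blocks gives intersections of $n$ centered ellipsoids. The identity map on a space of matrices gives the spectral-norm ball.

### 2.2 Proof sketch

Put $\psi=\frac12\|\cdot\|^2$. If $x$ is a local minimizer of $x^TAx/\|x\|^2$ with value $-\lambda<0$, then
$$A+\lambda\nabla^2\psi(x)\succeq0,\qquad h(\nabla^2\psi(x))\le\beta$$
whenever the Hessian exists. Thus Hessians of $\psi$ can play the part of the identity in the Euclidean optimality conditions. The difficulty is to find a suitable combination of them quickly.

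We start from a large matrix $\Theta$ with $A+\Theta\succ0$, and repeatedly replace a small fraction of $\Theta$ by a multiple of a Hessian of $\psi$. A barrier function, in the style of [3, 20], keeps $A+\Theta$ positive definite. Its value after a step is at most
$$\operatorname{tr}\big[\Sigma\,(B+\mu\nabla^2\psi(x))^{-1}\big]$$
for a scalar $\mu$ and matrices $\Sigma\succeq 0$ and $B\succ0$. We must choose $x$ to make this small, although $\Sigma$ may have high rank.

To do so, we draw $w\sim\mathcal N(0,\Sigma)$ and solve $Bx+\mu\nabla\psi(x)=w$, which is a convex problem. The inverse inside the trace is exactly the Jacobian of $w\mapsto x$. By Stein's identity [26], the expected trace therefore equals $\mathbb E[w^Tx]$. This scalar is small unless $x$ has strong negative curvature, in which case $x$ is itself a good step.

### 2.3 Building blocks

In this subsection we assume $\|x\|\le|x|$ for all $x$. For $\eta>0$ define
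$$\tilde\psi(x)=\mathbb E\,\psi(x+\eta g),\qquad H(x)=\nabla^2\tilde\psi(x).$$
This smoothing serves only to make the Hessian stable under small errors in $x$.

**Lemma 1** (Smoothing). *The function $\tilde\psi$ is convex and even, $h(H(x))\le\beta$, and $H$ is $(\beta/\eta)$-Lipschitz. Moreover,*
$$x^T\nabla\tilde\psi(x)\ge\max\{0,\ \|x\|^2-\beta d\eta^2\}.$$

*Proof.* By convexity and (2), $\nabla\psi$ is Lipschitz and $0\le u^T\nabla^2\psi\,u\le\beta\|u\|^2\le\beta|u|^2$ almost everywhere. We have $H(x)=\mathbb E\nabla^2\psi(x+\eta g)$, and the laws of $x+\eta g$ and $x'+\eta g$ are within $|x-x'|/\eta$ in total variation. This gives the claims about $H$.

Convexity and evenness are inherited from $\psi$, and they imply $x^T\nabla\tilde\psi(x)\ge0$. Euler's identity $y^T\nabla\psi(y)=2\psi(y)$ and Gaussian integration by parts give
$$x^T\nabla\tilde\psi(x)=2\tilde\psi(x)-\eta^2\operatorname{tr}H(x).$$
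Finally, $\tilde\psi\ge\psi$ by Jensen's inequality. ∎

The next proposition replaces the eigenvector computation of the Euclidean analysis.

**Proposition 3** (Negative curvature or a convexifying shift). *Suppose we know $D\succ0$ with $-D\preceq A\preceq D$. Let $\lambda>0$ and $\sigma,\delta,\zeta\in(0,\frac12]$. Let $\Lambda$ be an upper bound on $d,\beta,\lambda,|D|,|D^{-1}|,\sigma^{-1},\delta^{-1},\zeta^{-1}$, and set $\eta=\Lambda^{-2}$. There is an algorithm that uses $O(\delta^{-3/2}\sigma^{-1/2}\log^4\Lambda)$ products and returns either*

- *a vector $x$ with $x^TAx<-\lambda\|x\|^2$, or*
- *a convex combination $\bar H$ of matrices $H(x)$.*

*The probability that it returns $\bar H$ and the inequality*
$$A+\sigma D+(1+\delta)\lambda\bar H\succeq0 \tag{5}$$
*fails is at most $\zeta$.*

We first analyze one step of the algorithm. Set $\tau=\delta/6$ and $\mu=(1+\delta)\lambda$, and let $m\ge2$ be a power of two. For $\Theta\succ0$ with $G=A+\Theta\succ0$, define
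$$X=G^{-1/2}AG^{-1/2},\qquad\Phi(\Theta)=\operatorname{tr}X^m,\qquad\Sigma=G^{1/2}X^mG^{1/2}.$$
Call such a $\Theta$ *safe* if $\Phi(\Theta)\le(2/\delta)^m$. For safe $\Theta$, the eigenvalues $\nu_1,\dots,\nu_d$ of $-X$ lie in $(-1,2/\delta]$. Since $\Theta=G-A$, it follows that
$$\Theta\preceq\frac3\delta G,\qquad G-\tau\Theta\succeq\frac12G. \tag{6}$$
For $x\in\mathbb R^d$ let
$$\Theta^+(x)=\Big(1-\frac\tau m\Big)\Theta+\frac\tau m\,\mu H(x),\qquad J(x)=\big(G-\tau\Theta+\tau\mu H(x)\big)^{-1}.$$

**Lemma 2** (Barrier bound). *If $\Theta$ is safe, then for every $x$ we have $A+\Theta^+(x)\succ0$ and $\Phi(\Theta^+(x))\le\operatorname{tr}[\Sigma J(x)]$.*

*Proof.* Let $Y=G^{-1/2}(A+\Theta^+(x))G^{-1/2}$. By (6),
$$I+m(Y-I)=G^{-1/2}J(x)^{-1}G^{-1/2}\succeq\tfrac12I,$$
and in particular $Y\succ0$. For symmetric $P,Q$ and $m$ a power of two, $\operatorname{tr}(PQ)^m\le\operatorname{tr}P^mQ^m$ [27]. Combining this with Bernoulli's inequality $y^m\ge1+m(y-1)$ gives
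$$\Phi(\Theta^+(x))=\operatorname{tr}(XY^{-1})^m\le\operatorname{tr}X^mY^{-m}\le\operatorname{tr}X^m\big(I+m(Y-I)\big)^{-1}=\operatorname{tr}[\Sigma J(x)].\qquad∎$$

For safe $\Theta$, let $x(w)$ be the unique solution of
$$(G-\tau\Theta)x+\tau\mu\nabla\tilde\psi(x)=w. \tag{7}$$
This is the optimality condition of a strongly convex problem. Let $S$ be the set of $w$ for which $x=x(w)$ satisfies $x^TAx+\lambda\|x\|^2\le-1$.

**Lemma 3** (Learning from one sample). *Let $\Theta$ be safe, let $w\sim\mathcal N(0,\Sigma)$, and let $\pi=\mathbb P(w\in S)$. For every $r>0$,*
$$\mathbb E\operatorname{tr}[\Sigma J(x(w))]\le\big(1+r\pi+6e^{-r/8}\big)\Phi(\Theta)+3d\,\delta^{-m}.$$

*Proof.* Differentiating (7) shows that the Jacobian of $x=x(w)$ is $J(x)$, which is bounded. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}[\Sigma J(x)]=\mathbb E[w^Tx]. \tag{8}$$

Suppose first that $w\notin S$. Since $\lambda\beta d\eta^2\le1$, Lemma 1 gives $\lambda x^T\nabla\tilde\psi(x)\ge-x^TAx-2$. Taking the inner product of (7) with $x$, we obtain
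$$w^Tx\ge x^TQx-1,\qquad Q=G-\tau\Theta-\tau(1+\delta)A=(1-\tau)G-\tau\delta A .$$
The eigenvalues of $G^{-1/2}QG^{-1/2}$ are $1+\tau(\delta\nu_i-1)\ge\frac12$. Hence $Q\succ0$ and
$$w^Tx\le2w^Tx-x^TQx+1\le w^TQ^{-1}w+1.$$
Separating the terms with $\nu_i\ge1/\delta$ from the rest, we get
$$\mathbb E[w^Tx;\,w\notin S]\le1+\sum_i\frac{\nu_i^m}{1+\tau(\delta\nu_i-1)}\le\Phi(\Theta)+3d\,\delta^{-m}. \tag{9}$$

For $w\in S$ we use a cruder bound. By (6) and (7), $w^Tx\ge\frac12x^TGx$, so $w^Tx\le2w^TG^{-1}w$. We can write $w^TG^{-1}w=\Phi(\Theta)Z$, where $Z$ is a convex combination of squared standard Gaussians. Jensen's inequality gives $\mathbb Ee^{Z/4}\le\sqrt2$. Since $Z\le r/2+4e^{(Z-r/2)/4-1}$,
$$\mathbb E[w^Tx;\,w\in S]\le2\Phi(\Theta)\big(r\pi/2+3e^{-r/8}\big).$$
Adding this to (9) and using (8) proves the lemma. ∎

*Proof of Proposition 3.* Let $m$ be the least power of two exceeding $C\log\Lambda$. Let $N$ be the least integer with $2(1-\tau/m)^N\le\sigma$, and let $r=\lceil8\log(6N)\rceil$. Start from $\Theta_0=2D$, which is safe and has $\Phi(\Theta_0)\le d$. For $k=0,\dots,N-1$, do the following with $\Theta=\Theta_k$.

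1. Draw $w_0,\dots,w_r$ independently from $\mathcal N(0,\Sigma)$, and compute approximations $\hat x_j$ of $x(w_j)$.
2. If $\hat x_j^TA\hat x_j<-\lambda\|\hat x_j\|^2$ for some $j\ge1$, return $\hat x_j$.
3. Otherwise set $\Theta_{k+1}=\Theta^+(\hat x_0)$.

If the loop finishes, unrolling the recursion gives $\Theta_N\preceq\sigma D+\mu\bar H$ for a convex combination $\bar H$ of the Hessians used. We return this $\bar H$. It satisfies (5) whenever $\Theta_N$ is safe.

Section A implements step 1 with $O(\sqrt{\kappa_k/\delta}\,\log^2\Lambda)$ products per sample, where $\kappa_k=(1-\tau/m)^{-k}<2/\sigma$. Each $w_j$ is a linear image of a standard Gaussian vector. When $\Theta_k$ is safe and that vector has length at most $\Lambda^{C}$, the approximation satisfies
$$w_j\in S\ \Longrightarrow\ \hat x_j^TA\hat x_j<-\lambda\|\hat x_j\|^2,\qquad\operatorname{tr}[\Sigma J(\hat x_j)]\le\operatorname{tr}[\Sigma J(x(w_j))]+1. \tag{10}$$
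For a large enough exponent, the length bound holds throughout the run with probability at least $1-\zeta/2$. The claimed cost follows from $r=O(\log\Lambda)$ and $\sum_{k<N}\sqrt{\kappa_k}=O(m\delta^{-1}\sigma^{-1/2})$.

It remains to show that the iterates stay safe. Let $E_k$ be the event that the algorithm computes $\Theta_k$, all earlier iterates are safe, and all Gaussian vectors drawn in earlier rounds obey the length bound. By Lemma 2, $\Phi(\Theta_k)$ is defined on $E_k$. Put $\phi_k=\mathbb E[\Phi(\Theta_k);E_k]$.

By (10), the event $E_{k+1}$ requires $w_1,\dots,w_r\notin S$. Given the past, this has probability $(1-\pi)^r$ and is independent of $w_0$. Since $(1-\pi)^r(1+r\pi)\le1$, Lemmas 2 and 3 together with (10) give
$$\phi_{k+1}\le(1+1/N)\,\phi_k+4d\,\delta^{-m}.$$
Thus $\phi_k\le14Nd\,\delta^{-m}$ for all $k\le N$. By Markov's inequality and a union bound, the probability that for some $k$ the event $E_k$ occurs with $\Theta_k$ unsafe is at most $14N^2d\,2^{-m}$. Because $N=O(m\delta^{-1}\log\Lambda)$, our choice of $m$ makes this at most $\zeta/2$. ∎

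### 2.4 Proof of Theorem 1

Rescale so that $L=R=1$. By John's theorem we may change coordinates so that $\|x\|\le|x|\le\sqrt d\,\|x\|$. Neither step changes the number of products.

Let $\ell$ be the logarithm in (3). We call Proposition 3 a total of $O(\ell)$ times, dividing the failure probability $\zeta$ among the calls, and we assume that no call fails. Every call has $\log\Lambda=O(\ell)$.

**Finding a preconditioner.** Initially $D=I$ satisfies $-D\preceq A\preceq D$ and $h(D)\le d$. Apply Proposition 3 to $A$ and to $-A$, with parameters $(\lambda,\sigma,\delta)=(1,\frac14,\frac12)$. Neither call can return a vector, because $L=1$. We therefore obtain $\bar H_+$ and $\bar H_-$, and the matrix
$$D'=\tfrac14D+\tfrac32(\bar H_++\bar H_-)$$
satisfies $-D'\preceq A\preceq D'$ and $h(D')\le h(D)/4+3\beta$. After $\lceil\log_4d\rceil$ repetitions, costing $O(\ell^5)$ products in all,
$$-D\preceq A\preceq D,\qquad h(D)\le5\beta,\qquad\frac1{4d}I\preceq D\preceq5\beta I. \tag{11}$$

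**Finding the shift.** Next we use Proposition 3 with $\sigma=\epsilon/(10\beta)$, with $\delta/3$ in place of $\delta$, and with curvature levels
$$\lambda_j=\frac{\epsilon}{4\beta}(1+\delta/3)^j,\qquad j=0,1,\dots$$
The first level that is at least 1 must return a matrix.

If level $\lambda_0$ returns a matrix, set $\lambda=0$ and $z=0$. Otherwise, bisection finds in $O(\ell)$ calls an index $j$ such that level $\lambda_j$ returned a vector and level $\lambda_{j+1}$ returned a matrix. In that case set $\lambda=\lambda_j$ and let $z$ be the vector, scaled to $\|z\|=1$.

In both cases $\lambda\le1$, and (5) supplies $\Theta\succ0$ such that
$$z^TAz\le-\lambda,\qquad A+\Theta\succeq0,\qquad h(\Theta)\le\beta_\delta\lambda+\epsilon. \tag{12}$$
These calls stay within the budget (3).

**Solving the convexified problem.** The function $f(x)+\frac12x^T\Theta x$ is convex. Its Hessian is at most $D+\Theta$, and $h(D+\Theta)\le8\beta$. We run the accelerated projected gradient method [23] from the origin, in the inner product defined by $D+\Theta$. After $O(\sqrt{\beta/\epsilon})$ products it reaches a feasible point $y$ that is $\epsilon/2$-suboptimal for the convex problem. Choose the sign of $z$ so that $b^Tz\le0$. Then (12) gives
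$$f(y)\le f^\star+\frac{\beta_\delta\lambda}2+\epsilon,\qquad f(z)\le-\frac\lambda2 .$$

Return the better of $y$ and $z$. Adding $\beta_\delta$ times the second inequality to the first proves (4). If $A\succeq0$, then $\lambda=0$ and $f(y)\le f^\star+\epsilon$. If $b=0$, then $f^\star\ge-h(\Theta)/2$, so $\beta_\delta f(z)\le f^\star+\epsilon$. ∎

The last stage works over any closed convex subset of the ball that contains the origin. In particular, convex problems over the sets of Corollary 2 can be solved with error $\tilde O(L/t^2)$ and ratio 1.

### 2.5 The sharp ratio for $\ell_p$ balls

For $\ell_p$ norms, working with several vectors at once reduces the ratio from $p-1$ to $\gamma_p^2$. We combine the Gaussian rounding of [18, 14] with an average over columns similar to that in [21].

**Corollary 4.** *Fix $2\le p<\infty$ and $\delta>0$. For the $\ell_p$ norm, the conclusions of Theorem 1 hold with $\beta_\delta=(1+\delta)\gamma_p^2$, using $\tilde O(\sqrt{LR^2/\epsilon})$ products.*

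*Proof.* For $V\in\mathbb R^{d\times k}$ with rows $V_i$, let $\|V\|=(\sum_i|V_i|^p)^{1/p}$. Write $\hat V_i=V_i/|V_i|$. Differentiating $\frac12\|V\|^2$ twice and dropping a negative term bounds its Hessian in a direction $U$, almost everywhere, by
$$\|V\|^{2-p}\sum_i|V_i|^{p-2}\big(|U_i|^2+(p-2)\langle U_i,\hat V_i\rangle^2\big).$$
By Hölder's inequality this is at most $(p-1)\|U\|^2$. Its average over the directions $U=ue_j^T$, $j=1,\dots,k$, is at most $(1+p/k)\|u\|_p^2$. Both bounds are preserved by smoothing and convex combination.

In the search for the shift, replace the call at level $\lambda$ by a call at level $\gamma_p^2\lambda$ for the operator $V\mapsto AV$, with preconditioner $V\mapsto DV$. This multiplies the cost by $k$.

If the call returns a matrix, average (5) over the directions $ue_j^T$. This gives (5) for $A$ itself, with a matrix $\bar H\succeq0$ satisfying $h(\bar H)\le(1+p/k)\gamma_p^2$.

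If the call returns $V$, then $x=Vg$ satisfies
$$\mathbb E\,x^TAx<-\gamma_p^2\lambda\|V\|^2\le-\lambda\,\mathbb E\|x\|_p^2 .$$
Hence some $x$ in the column span of $V$ has $x^TAx<-\lambda\|x\|_p^2$, and we can find one from $V$ and $AV$.

The rest of Section 2.4 applies with $k=O(p/\delta)$, after adjusting $\delta$ and $\epsilon$ by constant factors. ∎

## 3 The cubic-regularized problem

Let $f_\rho(x)=f(x)+\frac\rho3\|x\|^3$ with $\rho>0$. Let $x^\star$ be a global minimizer and $f_\rho^\star$ its value. The vector and shift in (12) handle this problem too.

**Corollary 5.** *Given $R\ge\|x^\star\|$, the number of products in (3) suffices to find, with probability at least $1-\zeta$, a point $x$ with*
$$f_\rho(x)\le\frac{f_\rho^\star}{(1+3\beta_\delta)^3}+\epsilon .$$
*If $A\succeq0$, the denominator may be replaced by $1$.*

*Proof.* Normalize as in Section 2.4. Put $F=-f_\rho^\star$, which we may assume is positive. The function $s\mapsto f_\rho(sx^\star)$ is stationary at $s=1$, and $b^Tx^\star\le0$ by symmetry. Therefore
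$$F=-\tfrac12b^Tx^\star+\tfrac\rho6\|x^\star\|^3\ge\tfrac\rho6\|x^\star\|^3 .$$

Take $\lambda,z,\Theta$ from (12), with $b^Tz\le0$, and define $\theta\ge0$ by $\lambda^3=6\rho^2\theta^3F$. Then $f_\rho(\lambda z/\rho)\le-\theta^3F$ and $\lambda\|x^\star\|^2\le6\theta F$.

Apply the accelerated proximal gradient method to $f_\rho(x)+\frac12x^T\Theta x$, with the cubic term in the proximal step. As before, it finds $y$ with
$$f_\rho(y)\le-F+\tfrac12\beta_\delta\lambda\|x^\star\|^2+\epsilon\le-(1-3\beta_\delta\theta)F+\epsilon .$$
Finally, $\max\{\theta^3,\,1-3\beta_\delta\theta\}\ge(1+3\beta_\delta)^{-3}$, and $\theta=0$ when $A\succeq0$. ∎

## 4 Lower bounds

We now examine the rate, the ratio and the assumption on the norm in turn. The bounds apply to all randomized adaptive algorithms, with unlimited computation between products.

To state the last bound, let $\mathsf C$ be the Gaussian cotype 2 constant of the dual norm. This is the least number such that
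$$\sum_i\|y_i\|_*^2\le\mathsf C^2\,\mathbb E\Big\|\sum_ig_iy_i\Big\|_*^2$$
for all finite sequences $(y_i)$. Iterating (2) shows that a $\beta$-smooth norm has type 2 constant at most $\sqrt\beta$, so $\mathsf C\le\sqrt\beta$ by duality.

**Theorem 6.** *Let $b=0$ and $R=1$.*

1. *For every $\beta$-smooth norm and every $1\le t\le cd/\beta$, there is a distribution of instances with $f^\star\le-cL/t^2$ on which any algorithm using $t$ products finds a point with $f(x)<0$ with probability at most $1/3$.*

2. *Consider the $\ell_p$ norm. Either fix $2<p<\infty$ and $1\le\alpha<\gamma_p^2$, or let $p=\infty$ and $\alpha=(\log d)/300$. There is a distribution of instances with $f^\star\le-Ld^{-1/100}/4$ on which any algorithm using $d^{1/20}$ products finds a feasible point with $f(x)\le f^\star/\alpha$ with probability $o(1)$ as $d\to\infty$.*

3. *Consider any norm on $\mathbb R^d$, $d\ge2$, and let $\alpha,t\ge1$. Suppose an algorithm using $t$ products finds a feasible point with $f(x)\le f^\star/\alpha$, with probability at least $2/3$, on every instance with $f^\star\le-L/12$. Then $\alpha\sqrt t\ge c\,\mathsf C/\log d$.*

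The proof is in Section B.

Part 1 shows that an error of order $t^{-2}$ is unavoidable in every smooth norm, however large a ratio we accept.

In part 2, an additive error of $\tilde O(L/t^2)$ at $t=d^{1/20}$ is negligible compared with $|f^\star|$. The ratio in Corollary 4 is therefore optimal for $b=0$, and within an additive 1 of optimal in general. The ratio in Corollary 2 is optimal for the box up to a constant factor.

Part 3 shows that polylogarithmic ratio and cost together force $\mathsf C$ to be polylogarithmic. For $\ell_p$ with $p<2$, the coordinate vectors give $\mathsf C\ge c\,d^{1/p-1/2}/\sqrt{\log d}$, so the ratio or the cost must grow polynomially in $d$. We do not know whether a bound on $\mathsf C$ alone can replace smoothness in Theorem 1.

# Supplementary material

## A Computing the iterates

We implement step 1 in the proof of Proposition 3 and verify (10). Write $\ell=\log\Lambda$ and $\Theta=\Theta_k$, and suppose $\Theta$ is safe. The matrix $\Theta$ is known explicitly, and
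$$\frac2{\kappa_k}D\preceq\Theta\preceq2D+\mu\beta I .$$
By (6) and $A\preceq D$, the spectrum of $\tilde G=\Theta^{-1/2}G\Theta^{-1/2}$ lies in $[a_1,a_2]=[\delta/3,2\kappa_k]$. In particular, $\Theta$, $G$ and their inverses have norm $\Lambda^{O(1)}$.

**Sampling.** Let $\varphi(z)=\sqrt z\,(1-1/z)^{m/2}$. The vector $w=\Theta^{1/2}\varphi(\tilde G)g$ has covariance $(AG^{-1})^mG=\Sigma$.

The function $\varphi$ is analytic inside the ellipse with foci $a_1,a_2$ that passes through $a_1/2$. There it is bounded by $\sqrt{2a_2}\,(1+2/a_1)^{m/2}=e^{O(\ell^2)}$. The Bernstein parameter of this ellipse is at least $1+\sqrt{a_1/a_2}$. Hence, for any constant $C'$, a Chebyshev expansion of degree $O(\sqrt{\kappa_k/\delta}\,\ell^2)$ approximates $\varphi$ on $[a_1,a_2]$ to within $e^{-C'\ell^2}$ [28, Theorem 8.2]. Applying it to $g$ takes one product per degree.

**Solving (7).** The point $x(w)$ minimizes
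$$\tfrac12x^T(G-\tau\Theta)x-w^Tx+\tau\mu\tilde\psi(x),\qquad\text{where}\quad\tfrac\delta6\Theta\preceq G-\tau\Theta\preceq2\kappa_k\Theta .$$
We use the accelerated proximal gradient method [23] in the inner product defined by $\Theta$, with $\tilde\psi$ in the proximal step. That step does not involve $A$. The error falls by a factor $e^{-C'\ell^2}$ in $O(\sqrt{\kappa_k/\delta}\,\ell^2)$ products.

**Errors.** If $|g|\le\Lambda^C$, then $|w|$ and $|x(w)|$ are $e^{O(\ell^2)}$. The map $w\mapsto x(w)$ is $\Lambda^{O(1)}$-Lipschitz. The two computations therefore give $|\hat x-x(w)|\le e^{-C''\ell^2}$ for any desired constant $C''$.

Within distance 1 of $x(w)$, the functions $x^TAx+\lambda\|x\|^2$ and $\operatorname{tr}[\Sigma J(x)]$ are $e^{O(\ell^2)}$-Lipschitz. For the second, this follows from Lemma 1 and $J(x)\preceq2G^{-1}$. For large $C''$ both change by less than 1, which proves (10).

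All degrees and iteration counts are fixed in advance, so the budget also holds on runs with an unsafe iterate.

## B Proof of lower bounds

Each proof uses a random instance, so we may fix the algorithm's random seed. We may also assume that queries are orthonormal, since the answer to a combination of earlier queries is already known.

### B.1 The rate

We use two results from the literature.

- A $d$-dimensional space with cotype 2 constant at most $\sqrt\beta$ has a subspace of dimension at least $cd/\beta$ that is 2-isomorphic to Euclidean space [13].
- Let $W=XX^T$, where $X\in\mathbb R^{k\times(k-1)}$ has independent $\mathcal N(0,1/k)$ entries and $k\ge C$. With probability at least $0.95$, $|W|\le C_0$ and all nonzero eigenvalues of $W$ are at least $c_0/k^2$, for constants $c_0\le C_0$. If $u$ is a unit null vector of $W$, then every unit vector $y$ computed from $t<k$ products with $W$ has $\mathbb E\langle y,u\rangle^2\le2(t+1)/(k-t)$. This is [30, Lemma 5.2 and Theorem 4.6], which builds on [6].

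Take $k=Ct$. The first result, applied to the dual norm, gives a linear map $P:\mathbb R^d\to\mathbb R^k$ with $\frac12|y|\le\|P^Ty\|_*\le|y|$. The image of the unit ball under $P$ thus lies between the Euclidean balls of radii $\frac12$ and 1. Set
$$A=\frac1{C_0}P^T\Big(W-\frac{c_0}{2k^2}I\Big)P .$$

On the spectral event above, $L=1$ is valid and $f^\star\le-c/t^2$. On that event, $f(x)<0$ also implies that $y=Px/|Px|$ satisfies $\langle y,u\rangle^2>\frac12$. By Markov's inequality, the latter has probability at most $0.1$ when $C$ is large. Conditioning on the spectral event proves part 1. ∎

### B.2 The ratio

We hide a nearly Boolean vector in a subspace whose other vectors look Gaussian. The construction is of the hidden-direction type used in [11], and the stopping argument is in the spirit of [24].

Let $n=\lfloor d^{3/4}\rfloor$, $\theta=\log d$ and $\omega=(1+\theta^2)^{-1/2}$. Draw independently a uniform unit vector $v\in\mathbb R^n$, a uniform $s\in\{\pm1\}^d$, and a standard Gaussian matrix $W\in\mathbb R^{d\times n}$. Define
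$$P=I-(1-\omega)vv^T,\qquad F=(\theta sv^T+W)P .$$
If $s$ were standard Gaussian instead, $F$ would be a standard Gaussian matrix independent of $v$. We call $y\mapsto Fy$ a right query and $z\mapsto F^Tz$ a left query.

**Lemma 4** (The direction stays hidden). *Consider an algorithm that makes $T=O(d^{1/20})$ left and right queries. With probability $1-o(1)$, every $y$ in the span of its right queries satisfies $|\langle y,v\rangle|\le d^{-1/4}|y|$.*

*Proof.* Let $y_j$ and $z_k$ be the right and left queries, each family orthonormal. Put $\xi=d^{-1/2}$. Stop the experiment, without answering, as soon as $\theta^2\sum_j\langle y_j,v\rangle^2>\xi$. It suffices to show that stopping has probability $o(1)$.

Let $\mathbb P$ be the joint law of $v$ and the stopped transcript. Let $\mathbb Q$ be the corresponding law when $s$ is Gaussian. In the Gaussian case the unstopped queries are independent of $v$, so concentration on the sphere gives
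$$\mathbb Q(\text{stop})\le2T\exp\Big(-\frac{n\xi}{2\theta^2T}\Big)\le\exp\big(-d^{1/5-o(1)}\big).$$
We will show that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le d^{1/10+o(1)}$. The lemma then follows from
$$\mathbb P(\text{stop})\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\text{stop}))}.$$

*Reduction to observations of $s$.* Fix $v$. Queries to $F$ are then equivalent to queries to $\theta sv^T+W$, with right queries $Py_j$. Orthonormalize these to $y_j'$. Since $P$ shrinks the component along $v$ and fixes $v^\perp$, it cannot decrease the angle between $v$ and a subspace. Hence the numbers $c_j=\theta\langle y_j',v\rangle$ satisfy $\sum_jc_j^2\le\xi$ over the answered queries.

Given $s$ and the past, the block of $W$ orthogonal to all earlier queries is standard Gaussian. The new part of a right answer is therefore a known projection of $c_js+g$. The new part of a left answer is a known projection of $\theta\langle z_k,s\rangle v+g$. In each case $g$ is fresh noise.

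The vectors $c_js+g$ can be generated from successive increments, of durations $c_j^2$, of the process $(rs+B_r)_{r\le\xi}$, where $B$ is Brownian motion. This process is determined by its endpoint $Z=\xi s+B_\xi$ and an independent Brownian bridge. By data processing, it suffices to bound the divergence for an experiment that first reveals $Z$ and then reveals at most $T$ scalars
$$o_k=\theta\langle z_k,s\rangle+\mathcal N(0,1),$$
for adaptively chosen orthonormal $z_k$. We condition throughout on the auxiliary randomness of this simulation.

*The vector $Z$.* Since $\log\cosh a\le a^2/2$, the log-likelihood ratio of one coordinate is
$$\log\cosh Z_i-\frac\xi2+\frac12\log(1+\xi)-\frac{Z_i^2}{2(1+\xi)}\le\frac{\xi Z_i^2}{2(1+\xi)}.$$
As $\mathbb EZ_i^2=\xi(1+\xi)$, the total contribution is at most $d\xi^2/2=1/2$.

*The scalars.* Let $\bar s=Z/(1+\xi)$. Under $\mathbb Q$ and given the past, $o_k$ is Gaussian with mean $\theta\langle z_k,\bar s\rangle$ and variance in $[1,1+\theta^2]$. By convexity of the divergence, step $k$ contributes at most
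$$\tfrac12\log(1+\theta^2)+\tfrac12\theta^2\,\mathbb E_{\mathbb P}\langle z_k,s-\bar s\rangle^2 .$$

Under $\mathbb P$ and given $Z$, the signs $s_i$ are independent with means $\tanh Z_i$. A Taylor expansion gives $\mathbb E|\tanh Z-\bar s|^2=O(d\xi^3)=O(1)$. For a fixed unit vector $z$, Hoeffding's lemma gives
$$\mathbb E\big[\exp\big(\langle z,s-\tanh Z\rangle^2/4\big)\,\big|\,Z\big]\le\sqrt2 .$$
Each scalar carries at most $\frac12\log(1+\theta^2d)$ nats of information about $s$. The Donsker–Varadhan inequality therefore yields
$$\mathbb E\langle z_k,s-\tanh Z\rangle^2\le4I(s;o_1,\dots,o_{k-1}\mid Z)+2\log2=O(T\log d).$$
Summing over $k$ gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\theta^2T^2\log d)\le d^{1/10+o(1)}$. ∎

*Proof of part 2.* Since $b=0$, we may rescale and use the normalized norms $\|x\|_{(p)}=d^{-1/p}\|x\|_p$. Let $M=d^{1/100}$ and
$$A=\frac1d\Big[M\big(I-FF^T/d\big)^2-I\Big].$$
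Writing $y=F^Tx/d$, we have
$$-2f(x)=\|x\|_{(2)}^2-M\|x-Fy\|_{(2)}^2. \tag{13}$$

*The optimal value.* The rows of $F$ are independent, isotropic and subgaussian. With probability $1-o(1)$ we therefore have $|F^TF/d-I|=O(d^{-1/8})$ and $|W|\le2\sqrt d$ [29]. With probability $1-o(1)$, the vector $u=Fv=\omega(\theta s+Wv)$ also satisfies $\|u-s\|_\infty=o(1)$. On these events, (13) shows that $L=M$ is valid. Evaluating (13) at $u/\|u\|_{(p)}$ gives $f^\star\le-\frac12+o(1)$.

*The remaining directions.* For finite $p$, fix $a$ with $\alpha<a^2<\gamma_p^2$. For $p=\infty$, let $a^2=(\log d)/200$. Put $\Delta=d^{-1/400}$, and let $\operatorname{dist}(z)$ be the $\|\cdot\|_{(2)}$-distance from $z$ to $\{x:\|x\|_{(p)}\le a\}$. We claim that with probability $1-o(1)$,
$$\operatorname{dist}(Wy)\ge\Delta\quad\text{for all unit }y\in\mathbb R^n. \tag{14}$$

First, the median of $\operatorname{dist}(g)$ is at least $4\Delta$ for large $d$. For $p=\infty$, this holds because a fraction $d^{-1/400-o(1)}$ of the coordinates of $g$ exceed $a+1$. For finite $p$, choose a constant $\bar a$ such that $\min\{|g_1|,\bar a\}$ has $L^p$ norm $a'>a$. Truncating coordinates at $\bar a$ and applying the law of large numbers gives $\operatorname{dist}(g)^2\ge\bar a^{\,2-p}(a'-a)^p-o(1)$ with probability $1-o(1)$.

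Gaussian concentration now gives $\mathbb P(\operatorname{dist}(g)<2\Delta)\le e^{-2\Delta^2d}$. The unit sphere has a $\Delta/4$-net of size at most $(12/\Delta)^n=e^{o(\Delta^2d)}$. A union bound over the net, together with $|W|\le2\sqrt d$, proves (14).

*The output.* Each product with $A$ takes four queries to $F$. Given the algorithm's output $x$, make two further queries to compute $y=F^Tx/d$ and $Fy$. By Lemma 4, $|\langle y,v\rangle|\le d^{-1/4}|y|$ with probability $1-o(1)$.

Suppose $x$ is feasible and $f(x)<0$. Then (13) gives $\|x-Fy\|_{(2)}\le d^{-1/200}\|x\|_{(2)}$, and hence $|y|=(1+o(1))\|x\|_{(2)}$. Since $Fy=Wy+\langle y,v\rangle(u-Wv)$,
$$\|x-Wy\|_{(2)}=O(d^{-1/200})\,|y|<\Delta|y| .$$
By (14), $1\ge\|x\|_{(p)}>a|y|$. Thus $-2f(x)\le\|x\|_{(2)}^2\le(1+o(1))/a^2$, which implies $f(x)>f^\star/\alpha$ for large $d$. Conditioning the instance on the events used to bound $L$ and $f^\star$ completes the proof. ∎

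### B.3 The geometric assumption

**A system of dual vectors.** Choose a matrix $Y$ whose columns satisfy $\sum_i\|y_i\|_*^2=1$ and $\mathbb E\|Yg\|_*\le2/\mathsf C$. Construct an orthonormal basis $q_1,q_2,\dots$ of its domain greedily, letting $q_i$ maximize $a_i=\|Yq_i\|_*$ over unit vectors orthogonal to its predecessors. Every $q_i$ with $a_i>0$ is orthogonal to $\ker Y$, so $a_i=0$ for $i>d$.

Let $\Pi_j$ project onto the span of the $q_i$ with $2^j\le i<2^{j+1}$. Then $\|Yx\|_*\le\sum_ja_{2^j}|\Pi_jx|$ for every $x$. Applying this to the coordinate vectors and using Minkowski's inequality gives $1\le\sum_j2^{j/2}a_{2^j}$. If $k$ maximizes $\sqrt k\,a_k$, it follows that
$$\sqrt k\,a_k\ge\frac1{1+\log_2d},\qquad a_{\lceil k/2\rceil}\le\sqrt2\,a_k .$$

Let $U$ have the $n\ge k/2$ columns $Yq_i/a_k$, for $\lceil k/2\rceil\le i\le k$. With $\varrho=C\log(d)/\mathsf C$, we obtain
$$\|Ue_i\|_*\ge1,\qquad|U^Tx|\le\sqrt2\,\|x\|,\qquad\sqrt{2/\pi}\le\mathbb E\|Ug\|_*\le\varrho\sqrt n. \tag{15}$$

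**The instance.** Suppose, for a contradiction, that $\alpha\varrho\sqrt t$ is smaller than a suitable constant. By (15), this implies $n\ge80\alpha$. Draw $i$ uniformly from $\{1,\dots,n\}$, and let $W=(X+X^T)/\sqrt2$ for a standard Gaussian $n\times n$ matrix $X$. Set
$$A=-UBU^T,\qquad B=e_ie_i^T+5\sqrt{t/n}\;W .$$

Chevet's inequality [29] and (15) give $\mathbb E\max_{\|x\|\le1}|x^TUWU^Tx|\le C\varrho\sqrt n$. With probability at least $0.9$, the noise therefore contributes at most $1/(4\alpha)$ to $|x^TAx|$ on the unit ball. On this event $L=3$ is valid and $f^\star\le-\frac14$. A successful output must then satisfy
$$(U^Tx)_i^2\ge\frac1{4\alpha}. \tag{16}$$
So (16) holds with probability at least $0.9\cdot\frac23=0.6$.

**Indistinguishability.** Each product with $A$ takes one query to $B$. Compare the experiment with a null experiment in which the term $e_ie_i^T$ is absent. There the output is independent of $i$. By (15), at most $8\alpha$ indices satisfy (16) for a feasible $x$, so (16) has null probability at most $0.1$.

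Let $z_1,\dots,z_t$ be the orthonormal queries to $B$. Given $i$ and the past, the new part of answer $j$ is Gaussian in both experiments. Its covariance is the same in both, and is at least $25t/n$ times the identity on the unexplored subspace. The two means differ by at most $|\langle z_j,e_i\rangle|$. The divergence of the null experiment from the planted one is therefore at most
$$\frac n{50t}\,\mathbb E_{\rm null}\sum_{j\le t}\langle z_j,e_i\rangle^2=\frac1{50}.$$
By Pinsker's inequality, (16) has probability at most $0.2$ in the planted experiment. This contradiction proves part 3. ∎
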